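# Linear Regret Bounds from Few Sampled Negatives in Large Output Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Losses for top-$k$ retrieval among $K$ labels are usually estimated from the scores of the observed label and a few sampled negatives. We ask how many negatives an unbiased estimate must read if the loss is to be convex and its excess risk is to bound the excess retrieval risk linearly. Stochastic Negative Mining with a convex base loss never has such a bound, whatever its batch size. Yet two uniformly random negatives are enough: we give a smooth convex loss that achieves this for every $k$ and $K$. The answer changes when one score vector must serve several cutoffs. For the cutoffs $1,\dots,k$, and hence for DCG@$k$, exactly $k-2$ negatives are necessary and sufficient when $k\ge4$ and $K\ge2k^2$. The lower bound holds for all convex losses, all decoding rules, and all samplers, including non-uniform and adaptive ones.

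## 1 INTRODUCTION

A retrieval model assigns a score to each of $K$ labels and returns the $k$ labels that score highest. When $K$ is in the millions, a training step can evaluate only a small fraction of these scores. Reddi et al. (2019) therefore looked for losses that are convex, are calibrated for retrieval, and have unbiased estimates based on the observed label and $B\ll K$ others. Their Stochastic Negative Mining (SNM) draws $B$ negatives, sorts them, and weights the hardest ones most. Its expectation is an ordered weighted loss (OWL), which they prove calibrated under a condition on the tail of the label distribution.

Calibration does not say how fast the retrieval risk falls with the surrogate risk. A *linear* regret bound passes any guarantee on the excess surrogate risk to the retrieval risk at the same rate, as the hinge loss does in binary classification. The more common square-root bound turns a rate of $n^{-1/2}$ into $n^{-1/4}$. This suggests a question about the parameter $B$: how many negatives does a convex loss need in order to have a linear bound?

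The answer depends on the cutoffs at which the model is evaluated. Reddi et al., for example, report recall at $1$, $3$ and $5$. Two negatives suffice for any one of these cutoffs, and exactly three are needed for all of them together. Our results are as follows.

1. **Two negatives for one cutoff.** For every $k$ and $K$ there is a smooth convex loss with a linear bound for the usual top-$k$ prediction and an unbiased estimate from two uniform negatives. The estimate is not convex, although its mean is.

2. **Several cutoffs.** One convex loss with $\max\{2,k-2\}$ negatives has linear bounds at all cutoffs up to $k$.

3. **A matching lower bound.** For $K\ge2k^2$, linear bounds at $k$ and at any one cutoff below $k-1$ already require $k-2$ negatives. Metrics of the full ranking, such as reciprocal rank, require $\Theta(K)$.

4. **Limits of mining.** No SNM loss with a convex base loss has a linear bound at any cutoff. Neither does any convex loss that uses one negative and treats the labels symmetrically.

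### 1.1 Related work

Surrogate regret bounds go back to Zhang (2004) and Bartlett et al. (2006). Frongillo and Waggoner (2021) showed that every consistent polyhedral loss has a linear bound, and that smooth, locally strongly convex losses cannot beat the square root. Yang and Koyejo (2020) proved several top-$k$ hinge losses inconsistent, and Finocchiaro et al. (2022) then constructed a consistent polyhedral one. Cao et al. (2025) obtained smooth convex losses with linear bounds for all discrete targets, using a special decoder. These last two constructions are the closest to our upper bounds. Both are defined through an optimization over the whole score vector.

For $k=1$, the consistent hinge loss of Lee et al. (2004) is a sum over negatives, but it constrains the $K$ scores to add up to zero. Mohri and Zhong (2026) give smooth binary losses with linear bounds, and state linear bounds for multiclass sum losses built from them. Losses of the form $\sum_{i\ne y}\phi(v_y-v_i)$ with convex $\phi$ fall under our Theorem 4, which excludes such bounds for $K\ge4$ and unrestricted scores. Their binary results are unaffected.

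Pairwise OWLs are due to Usunier et al. (2009), and Rawat et al. (2021) study the losses that other sampling schemes optimize implicitly. The convex calibration dimension of Ramaswamy and Agarwal (2016) counts the outputs that a model needs. We instead fix one output per label and count how many must be read. To our knowledge, no earlier convex loss on unconstrained scores attains a linear top-$k$ bound with a bounded number of negatives, and the dependence of this number on the cutoffs has not been studied.

Several of our ingredients are standard. Our losses add a convex penalty to a linear term, as Fenchel–Young losses do (Blondel et al., 2020). The penalties come from the inequalities describing a permutahedron (Rado, 1952). Estimating a square by a product of independent samples is the double sampling device of Baird (1995).

## 2 PRELIMINARIES AND NOTATION

The label set is $[K]$, with $K\ge4$ throughout. For $v\in\mathbb R^K$ and $S\subseteq[K]$, let $v(S)=\sum_{i\in S}v_i$. We write $\mathbf 1_S$ for the indicator vector of $S$, $e_i$ for the unit vectors, and $t_+=\max\{t,0\}$. The set $\mathrm{Top}_j(v)$ indexes the $j$ largest coordinates of $v$, with ties resolved in any way, and $\sigma_j(v)$ is their sum.

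A loss is a function $\ell:\mathbb R^K\times[K]\to[0,\infty)$, and $\ell_y=\ell(\cdot,y)$. It is *convex* if every $\ell_y$ is convex. It is *symmetric* if it is unchanged when the same permutation is applied to the scores and to the label. For a label distribution $\alpha$ and a set $T$ of size $j$, define

$$\Psi(\alpha,v)=\sum_y\alpha_y\ell_y(v),\qquad \Psi^*(\alpha)=\inf_v\Psi(\alpha,v),$$

$$\mathrm{Ex}(\alpha,v)=\Psi(\alpha,v)-\Psi^*(\alpha),\qquad \mathrm{Reg}_j(\alpha,T)=\sigma_j(\alpha)-\alpha(T).$$

The last quantity is the conditional excess risk under the retrieval loss $\mathbb I(y\notin T)$.

**Definition 1.** The loss $\ell$ has a *linear bound at cutoff* $j\in[K-1]$ if there are a constant $C$ and a decoder $\psi$, mapping score vectors to sets of size $j$, such that

$$\mathrm{Reg}_j(\alpha,\psi(v))\le C\,\mathrm{Ex}(\alpha,v)\qquad\text{for all }\alpha,v.$$

Averaging over inputs gives the same inequality between the two excess risks, for every data distribution and measurable scoring function. Our upper bounds use $\psi=\mathrm{Top}_j$. Our lower bounds allow any $\psi$.

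Ranking metrics reduce to sets of cutoffs. Suppose a metric pays $\omega_j$ when the observed label has rank $j$, where $\omega_1\ge\dots\ge\omega_K$. The regret of a ranking with prefixes $T_j$ is then $\sum_{j<K}(\omega_j-\omega_{j+1})\mathrm{Reg}_j(\alpha,T_j)$. A linear bound for the metric thus implies one at each cutoff with $\omega_j>\omega_{j+1}$, and the converse holds when the decoders are $\mathrm{Top}_j$. For DCG@$k$ these cutoffs are $1,\dots,k$.

**Definition 2.** The loss $\ell$ *uses $B$ negatives*, where $B\le K-1$, if some randomized procedure, given $y$, reads $v_y$ and at most $B$ other coordinates of $v$ and returns a random variable with mean $\ell(v,y)$. Its choice of coordinates may depend on $y$ and on the scores it has already read.

**Lemma 1.** *A loss uses $B$ negatives if and only if it can be written as*

$$\ell_y(v)=\sum_{A\subseteq[K]\setminus\{y\},\ |A|=B}f_{y,A}\big(v_y,(v_i)_{i\in A}\big).\tag{1}$$

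*In that case, for all $v$ and all vectors $z_1,\dots,z_{B+2}$ with disjoint supports,*

$$\sum_{J\subseteq[B+2]}(-1)^{|J|}\,\ell_y\Big(v+\sum_{r\in J}z_r\Big)=0.\tag{2}$$

*Proof.* Fix a list $I$ of coordinates. Whether the procedure reads exactly $I$, and what it returns if it does, depend only on its random seed, $v_y$ and $(v_i)_{i\in I}$. Splitting the mean according to $I$ gives (1). Conversely, given (1), draw $A$ uniformly and return $\binom{K-1}{B}f_{y,A}$. Each term of (1) involves $B+1$ coordinates, so it is constant along some $z_r$ and cancels in (2). ∎

Finally we recall SNM. Let $\phi\ge0$ be non-increasing and let $\vartheta_1\ge\dots\ge\vartheta_B\ge0$. Draw $B$ distinct negatives uniformly and list them as $i_1,\dots,i_B$ in order of decreasing score. The pairwise and binary SNM losses are the means of

$$\sum_r\vartheta_r\,\phi(v_y-v_{i_r})\qquad\text{and}\qquad\phi(v_y)+\sum_r\vartheta_r\,\phi(-v_{i_r}).$$

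They are symmetric, and they are convex if $\phi$ is (Reddi et al., 2019, Theorem 2, applied to each batch). Taking $B=K-1$ gives all OWLs with non-increasing weights.

## 3 LOSSES WITH LINEAR BOUNDS

Let $d(t)$ be the distance from $t$ to $[0,1]$.

**Definition 3.** The *two-negative loss* for cutoff $k\in[K-1]$ is

$$\ell(v,y)=2-v_y+8K\sum_{i=1}^Kd(v_i)^2+8\big(v([K])-k\big)^2 .$$

This loss is non-negative, convex and symmetric, and its gradient is Lipschitz. Its last term involves every score, but only through products of two of them. The following procedure therefore estimates the loss without bias, and the gradient of its output estimates $\nabla\ell_y$ without bias.

> **Algorithm 1: Two-negative estimate**
>
> **Input:** access to the coordinates of $v$, a label $y$, and a cutoff $k$.
>
> 1. Draw $i$ and $i'$ independently and uniformly from $[K]$.
> 2. Return $2-v_y+8K^2d(v_i)^2+8(Kv_i-k)(Kv_{i'}-k)$.

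**Theorem 1 (One cutoff).** *The two-negative loss satisfies*

$$\mathrm{Reg}_k(\alpha,\mathrm{Top}_k(v))\le2K\,\mathrm{Ex}(\alpha,v)\qquad\text{for all }\alpha,v.$$

The proof is in Appendix A. The penalties keep $v$ near the polytope $\{v\in[0,1]^K:v([K])=k\}$, whose vertices are the possible predictions. A quadratic penalty cannot enforce the sum constraint exactly, but an error of $1/2$ is harmless. It still leaves room to move a fixed amount of score from each wrongly retrieved label to a missed one without increasing any penalty. For comparison, the constant of Cao et al. (2025) for $k=1$ is $K$.

### 3.1 Several cutoffs

To handle all cutoffs in a range $[p,q]$, where $1\le p<q\le K-1$, we replace the polytope by a permutahedron. Put

$$w_i=\#\{j\in\{p,\dots,q\}:j\ge i\},\qquad W_s=w([s]),\qquad W=W_K .$$

Let $b$ be the element of $\{p+1,\dots,q\}$ closest to $\lfloor K/2\rfloor+1$.

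**Definition 4.** The *$[p,q]$-loss* is $\ell(v,y)=w_1-v_y+\Omega_y(v)+\big(v([K])-W\big)^2$, where

$$\Omega_y(v)=\sum_i\mathrm{dist}(v_i,[0,w_1])+\sum_{\substack{S\ni y\\ p<|S|<b}}\big(v(S)-W_{|S|}\big)_++\sum_{b\le|S|<q}\big(W-W_{|S|}-v(S^c)\big)_+ .$$

**Theorem 2 (Several cutoffs).** *The $[p,q]$-loss is convex and symmetric. It uses*

$$B=\max\Big\{2,\ \max_{p<s<q}\min\{s-1,\,K-s\}\Big\}\le\max\{2,q-2\}$$

*negatives, where an empty maximum is zero. For all $j\in\{p,\dots,q\}$ and all $\alpha,v$,*

$$\mathrm{Reg}_j(\alpha,\mathrm{Top}_j(v))\le\min\Big\{2K\,\mathrm{Ex}(\alpha,v),\ \sqrt{2(j+1)\,\mathrm{Ex}(\alpha,v)}\Big\}.$$

The proof is in Appendix B. The second bound does not depend on $K$. In the middle sum of $\Omega_y$, only sets containing the observed label are penalized. This saves one negative, and it is what makes the count tight.

## 4 LOWER BOUNDS

Our main lower bound assumes no smoothness or symmetry, and it does not require minimizers to exist.

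**Theorem 3 (Separated cutoffs).** *Let $\ell$ be a convex loss that uses $B$ negatives and has linear bounds at cutoffs $p$ and $q$. Let $p<s<q$ and $m=\min\{s,K-s\}$. Then*

$$B+1\ge m\,(1-m/K)^2 .$$

*If $K\ge2m^2$, or if $\ell$ is symmetric, then $B\ge m-1$.*

The proof, in Appendix C, studies the score vectors that are optimal for the uniform label distribution. Linear bounds at $p$ and $q$ force the set of their loss vectors to have a facet for every set of $s$ labels. Identity (2) limits how many coordinates each facet can involve.

The next result applies to a single cutoff. Call $\ell$ *submodular in the negatives* if

$$\ell_y(v\vee v')+\ell_y(v\wedge v')\le\ell_y(v)+\ell_y(v')\qquad\text{whenever }v_y=v'_y,$$

where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. This describes what mining does: making one negative harder can only take weight away from the others.

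**Theorem 4 (Mining).** *A symmetric convex loss that is submodular in the negatives has no linear bound at any cutoff. This applies to every SNM loss with convex $\phi$, and to every symmetric convex loss that uses one negative.*

This is also proved in Appendix C. In the two-negative loss the interaction between negatives has the opposite sign. Together, the four theorems give exact counts.

**Corollary 1.** *Consider a set of cutoffs with least element $p$ and greatest element $q$, and ask for linear bounds at all of them.*

1. *If $q\ge4$, $q-p\ge2$ and $K\ge2q^2$, the least number of negatives among all convex losses is $q-2$.*
2. *If $q\le K/2$, the least number among symmetric convex losses is $2$ when $q-p\le1$, and $\max\{2,q-2\}$ otherwise.*
3. *If $p=1$ and $q=K-1$, the least number among all convex losses lies between $K/8-1$ and $(K-1)/2$.*

*Proof.* Theorems 1 and 2 give the upper bounds. For parts 1 and 2, apply Theorem 3 with $s=q-1$ when $q-p\ge2$, and for part 2 also apply Theorem 4. For part 3, apply Theorem 3 with $s=\lfloor K/2\rfloor$. ∎

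### 4.1 Rates below the threshold

One might expect the best bound to drop to a square root as soon as there are too few negatives for a linear one. This is false, so Theorem 3 cannot be strengthened in that way. The following is proved in Appendix A.

**Theorem 5.** *For $2\le B\le K-1$ and $k\in[K-1]$, the convex loss*

$$\ell(v,y)=2-v_y+\Big(6\sum_i(v_i-1)_+\Big)^B+\Big(6\sum_i(-v_i)_+\Big)^2+36\big(v([K])-k\big)^2$$

*uses $B$ negatives, satisfies the bound of Theorem 1 at cutoff $k$, and satisfies*

$$\mathrm{Reg}_1(\alpha,\mathrm{Top}_1(v))\le24K\,\mathrm{Ex}(\alpha,v)^{1-1/B}.$$

## 5 DISCUSSION

For fixed cutoffs, the number of negatives needed for a linear regret bound does not grow with the output space. Two are enough for one cutoff or for two adjacent cutoffs. Once the cutoffs are further apart, the number grows linearly with the deepest one, as long as that cutoff is at most $K/2$.

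We have counted score evaluations per unbiased estimate. The variance of Algorithm 1 grows polynomially with $K$, and we make no claim that it trains faster than SNM. The best trade-off between variance and the regret constant is open. The lower bounds assume one output per label, and a separate output layer for each cutoff would avoid them. We have not determined the exact count for asymmetric losses outside part 1 of Corollary 1, or the best exponent for DCG@$k$ with fewer than $k-2$ negatives.

## Appendix

## A Proofs of Theorems 1 and 5

*Proof of Theorem 1.* Write the loss as $2-v_y+\Omega(v)$. Let $T=\mathrm{Top}_k(v)$, $T^*=\mathrm{Top}_k(\alpha)$, and

$$\xi=\sum_id(v_i)+|v([K])-k| .$$

By Cauchy–Schwarz, $\Omega(v)\ge4\xi^2$. Bounding $v(S)$ directly, and also through $v(S)=v([K])-v(S^c)$, gives

$$v(S)\le\min\{|S|,k\}+\xi\qquad\text{for all }S.\tag{3}$$

First suppose $\xi>1/2$, so that $\Omega(v)\ge2\xi$. Order the labels so that $\alpha_1\ge\dots\ge\alpha_K$, and set $\alpha_{K+1}=0$. By (3),

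$$\alpha\cdot v=\sum_s(\alpha_s-\alpha_{s+1})\,v([s])\le\sigma_k(\alpha)+\xi .$$

Since $\Omega(\mathbf 1_{T^*})=0$, we get

$$\mathrm{Ex}(\alpha,v)\ge\Psi(\alpha,v)-\Psi(\alpha,\mathbf 1_{T^*})\ge\Omega(v)-\xi>1/2 .$$

The regret is at most $1$, so the bound holds.

Now suppose $\xi\le1/2$. If $i\notin T$, then (3) gives $(k+1)v_i\le v(T\cup\{i\})\le k+1/2$, and hence $v_i\le1-1/(2K)$. If $i\in T$, then

$$v(T^c\cup\{i\})=v([K])-v(T\setminus\{i\})\ge1-\xi\ge1/2 .$$

The largest score on the left is $v_i$, so $v_i\ge1/(2K)$.

Let $v'=v+(\mathbf 1_{T^*}-\mathbf 1_T)/(2K)$. The coordinates that rise stay at most $1$, and those that fall stay at least $0$. Thus none of the numbers $(v_i-1)_+$ and $(-v_i)_+$ increases. The total score is unchanged, so $\Omega(v')\le\Omega(v)$. It follows that

$$\mathrm{Ex}(\alpha,v)\ge\alpha\cdot(v'-v)=\mathrm{Reg}_k(\alpha,T)/(2K).\qquad∎$$

*Proof of Theorem 5.* The loss is non-negative and convex. Expanding the powers gives terms that involve at most $B$ coordinates each, so Lemma 1 applies.

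Keep the notation of the previous proof, with the new penalty $\Omega$. If $\xi>1/2$, then one of $\sum_i(v_i-1)_+$, $\sum_i(-v_i)_+$ and $|v([K])-k|$ is at least $\xi/3>1/6$. Hence $\Omega(v)\ge2\xi$. Both cases of the previous proof now go through and give the bound at cutoff $k$.

At cutoff $1$ we may assume $\xi\le1/2$, since otherwise $\mathrm{Ex}(\alpha,v)>1/2$. Let $i$ be the predicted label and $i^*$ a most probable label, and suppose $\epsilon=\alpha_{i^*}-\alpha_i>0$. As above, $v_i\ge1/(2K)$. For $0<t\le1/(2K)$, let $v'=v+t(e_{i^*}-e_i)$. The last two penalties do not increase. If $v_i\ge1+t$, neither does the first. Otherwise every coordinate of $v'$ is at most $1+2t$, and the first penalty at $v'$ is at most $(12Kt)^B$. In both cases

$$\mathrm{Ex}(\alpha,v)\ge t\epsilon-(12Kt)^B .$$

Choose $t$ with $(12K)^Bt^{B-1}=\epsilon/2$. Then $t\le1/(12K)$, and the right side equals $(\epsilon/(24K))^{B/(B-1)}$. ∎

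## B Proof of Theorem 2

Non-negativity, convexity and symmetry are clear. A term in the middle sum of $\Omega_y$ involves $|S|-1$ negatives, and a term in the last sum involves at most $K-|S|$. By the choice of $b$, each of these counts is the smaller of $|S|-1$ and $K-|S|$. The square expands into terms with at most two coordinates. Lemma 1 now gives the stated value of $B$.

Fix $\alpha$, $v$ and $j\in\{p,\dots,q\}$, and let $T=\mathrm{Top}_j(v)$. By symmetry assume $\alpha_1\ge\dots\ge\alpha_K$, and set $\alpha_{K+1}=0$.

**A comparison vector.** Let $x=v([K])-W$, and let $x^*$ be the point of $[-1/2,1/2]$ nearest to $x$. Put $u=w+x^*e_b$ and $U_s=u([s])$, with $U_0=0$. Since $p\le b-1<b\le q$, the vector $u$ is non-increasing, lies in $[0,w_1]^K$, and has $u_j-u_{j+1}\ge1/2$. Also $U_s=W_s$ for $s<b$, and $U_s=W_s+x^*$ for $s\ge b$. It follows that $\Omega_y(u)=0$ for every $y$. Since $x^2-(x^*)^2\ge|x-x^*|$,

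$$\ell_y(v)-\ell_y(u)\ge u_y-v_y+\xi_y,\qquad\text{where }\xi_y=\Omega_y(v)+|x-x^*|.\tag{4}$$

We claim that

$$v(S)\le U_{|S|}+\xi_y\qquad\text{whenever }y\in S.\tag{5}$$

For $|S|\le p$ this follows from the first sum in $\Omega_y$, because $U_{|S|}=|S|w_1$. For $p<|S|<b$ it follows from the middle sum. For $|S|\ge b$ we have $v(S^c)\ge W-W_{|S|}-\Omega_y(v)$. This comes from the last sum if $|S|<q$, and from the first sum if $|S|\ge q$, where $W_{|S|}=W$. Subtracting it from $v([K])=W+x$ gives (5).

**One level of $\alpha$.** Fix $s\in[K]$, and put

$$A=[s],\qquad\xi=\sum_{y\in A}\xi_y,\qquad g_s=U_s-v(A)+\xi,\qquad r_s=\min\{s,j\}-|A\cap T| .$$

By (4), $\sum_{y\in A}(\ell_y(v)-\ell_y(u))\ge g_s$. By (5), $g_s\ge0$. We show that

$$g_s\ge\frac{r_s^2}{2\min\{K,s+j\}}.\tag{6}$$

Let $a=|A\setminus T|$ and $a'=|T\setminus A|$. Then $r_s=\min\{a,a'\}$, and we may assume that it is positive. Apply (5) to $A\cup T$, and to $A\cap T$ if that set is non-empty. This gives

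$$v(A\setminus T)\ge U_s-U_{s-a}-g_s,\qquad v(T\setminus A)\le U_{s+a'}-U_s+g_s .$$

Every score in $T\setminus A$ is at least every score in $A\setminus T$. Comparing the two averages yields

$$g_s\Big(\frac1a+\frac1{a'}\Big)\ge\frac1a\sum_{i=s-a+1}^su_i-\frac1{a'}\sum_{i=s+1}^{s+a'}u_i .$$

The vector $u-\frac12\mathbf 1_{[j]}$ is non-increasing, so replacing $u$ by $\frac12\mathbf 1_{[j]}$ can only decrease the right side. Using $s-a=j-a'$, the result is $a/(2a')$ if $s\le j$, and $a'/(2a)$ if $s>j$. In both cases $g_s\ge r_s^2/(2(a+a'))$. Since $a+a'\le\min\{K,s+j\}$, this proves (6).

**Summing the levels.** Let $\pi_s=\alpha_s-\alpha_{s+1}\ge0$. Summation by parts gives

$$\mathrm{Ex}(\alpha,v)\ge\Psi(\alpha,v)-\Psi(\alpha,u)\ge\sum_s\pi_sg_s,\qquad\mathrm{Reg}_j(\alpha,T)=\sum_s\pi_sr_s .$$

Each $r_s$ is an integer, so (6) gives $g_s\ge r_s/(2K)$ and the linear bound follows. The square-root bound follows from (6) and Cauchy–Schwarz, because $\sum_s\pi_s(s+j)=1+j\alpha_1\le j+1$. ∎

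## C Proofs of Theorems 3 and 4

For a convex set $X$, let $\mathrm{dir}(X)$ be the linear span of $X-X$. Let $Z_S$ be the space of vectors supported on $S$ with zero sum, and let $Z=Z_{[K]}$. We use two lemmas, which are proved in Section C.1.

**Lemma 2.** *Let $\ell$ be a convex loss. Finitely many pointwise limits of translates turn it into a convex loss $\tilde\ell$, symmetric if $\ell$ is, with the following properties.*

1. *The set $P$ of minimizers of $F=\sum_y\tilde\ell_y$ is non-empty. The map $v\mapsto(\tilde\ell_y(v))_y$ is affine on $P$, and the image $Q$ of $P$ is compact.*
2. *For non-empty $S\subseteq[K]$, let $Q_S$ be the set of $\lambda\in Q$ that minimize $\lambda(S)$. Suppose $\ell$ has a linear bound at cutoff $j$. Then $\mathrm{dir}(Q_S)$ contains $Z_S$ if $|S|>j$, and contains $Z_{S^c}$ if $|S|<j$. In particular, $\mathrm{dir}(Q)=Z$.*

**Lemma 3.** *Let $\beta\in Z$ be non-zero, let $2\le m\le K/2$, and let $S$ be a uniformly random set of size $m$ or of size $K-m$. Then*

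$$\Pr[\beta(S)\ne0]\ge\frac{2m}{K-1}\Big(1-\frac mK\Big)^2 .$$

Identity (2) and submodularity in the negatives survive translations and pointwise limits. So each of them holds for $\tilde\ell$ if it holds for $\ell$.

Both proofs use the following notation, for a loss with a linear bound at some cutoff. Let $L=\mathrm{dir}(P)$, and let $M:L\to Z$ be the linear part of the map in Lemma 2. It is onto, so $\dim L$ is $K-1$ or $K$. Let $P_S\subseteq P$ be the preimage of $Q_S$.

If $\ell$ is symmetric, then $L$ is invariant under permutations, so it is $Z$ or $\mathbb R^K$. Moreover $M$ commutes with permutations. Swapping $i$ and $i'$ negates $M(e_i-e_{i'})$, so this vector is a multiple of $e_i-e_{i'}$, with the same factor for all pairs. Constant vectors in $L$ are mapped to zero. Hence, for some $\gamma\ne0$,

$$(Mz)(S)=\gamma\Big(z(S)-\frac{|S|}K\,z([K])\Big)\qquad(z\in L).\tag{7}$$

*Proof of Theorem 3.* Put $\nu=\dim L-K+2\in\{1,2\}$, and fix a set $S$ of size $s$.

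**Claim.** *In any family of vectors $z\in L$ with disjoint supports, at most $\nu(B+1)$ satisfy $(Mz)(S)\ne0$.*

Since $p<s<q$, Lemma 2 gives $\mathrm{dir}(Q_S)\supseteq Z_S\oplus Z_{S^c}$. Hence $\dim P_S\ge K-2$. Take $c$ in the relative interior of $P_S$, and let $\mathcal C\subseteq L$ be the closure of the cone generated by $P-c$. This cone has non-empty interior in $L$. It contains the subspace $\mathrm{dir}(P_S)$, whose codimension in $L$ is at most $\nu$. The non-zero functional $z\mapsto(Mz)(S)$ is non-negative on it.

Modulo $\mathrm{dir}(P_S)$, the cone is therefore a half-line, a half-plane or a planar wedge. So $\mathcal C$ is defined in $L$ by at most $\nu$ irredundant linear inequalities $n(z)\ge0$, and $(Mz)(S)$ is a linear combination of these functionals. It suffices to show that each such $n$ is non-zero on at most $B+1$ members of the family.

Suppose instead that it is non-zero on $z_1,\dots,z_{B+2}$, and rescale so that $n(z_r)=-1$. Choose $x_0\in L$ with $n(x_0)=0$ that satisfies the other inequality, if there is one, strictly. For small $t>0$ and $J\subseteq[B+2]$, put

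$$x_J=x_0-\big(B+\tfrac32\big)t\,z_1+t\sum_{r\in J}z_r,\qquad\text{so that}\qquad n(x_J)=\big(B+\tfrac32-|J|\big)t .$$

The point $x_{[B+2]}$ lies outside $\mathcal C$. Every other $x_J$ is interior to $\mathcal C$, and so belongs to the cone generated by $P-c$. For small $\tau>0$ we thus have $c+\tau x_J\in P$ for all $J\ne[B+2]$. In other words, $F-\min F$ vanishes at all but one corner of a box whose edges have disjoint supports. By (2) it vanishes at the last corner too. Then $c+\tau x_{[B+2]}\in P$, which contradicts $x_{[B+2]}\notin\mathcal C$. This proves the claim.

We now choose one family that serves for all $S$. If $\nu=1$, then $L$ is a hyperplane and $M$ is injective. Take $\lfloor K/2\rfloor$ disjoint pairs of coordinates and a non-zero vector of $L$ supported on each. If $\nu=2$, then $L=\mathbb R^K$ and the kernel of $M$ is a line. Take the unit vectors outside this line. In both cases we have at least $\nu(K-1)/2$ vectors $z\in L$ with disjoint supports and $Mz\ne0$.

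Average the claim over all $S$ of size $s$. Since $m\ge2$, Lemma 3 applies to each $Mz$ and gives

$$\nu(B+1)\ge\frac{\nu(K-1)}2\cdot\frac{2m}{K-1}\Big(1-\frac mK\Big)^2 .$$

This is the first assertion. If $K\ge2m^2$, then $m(1-m/K)^2>m-2m^2/K\ge m-1$, so $B+1\ge m$.

Finally, suppose $\ell$ is symmetric, and fix $S$. If $L=Z$, apply the claim and (7) to $m$ disjointly supported vectors $e_i-e_{i'}$ with $i\in S$ and $i'\notin S$. This gives $m\le B+1$. If $L=\mathbb R^K$, apply them to all $K$ unit vectors. This gives $K\le2(B+1)$, and again $m\le B+1$. ∎

*Remark.* With a linear output layer, the total score $v([K])$ is cheap to maintain. If the estimator is given this total for free, (2) still holds for vectors $z_r\in Z$. Using triples of coordinates when $\nu=1$ and pairs when $\nu=2$ gives at least $\nu(K-3)/4$ suitable vectors in $L\cap Z$. The first bound of Theorem 3 then holds with its right side multiplied by $(K-3)/(2K-2)$, so its order is unchanged.

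*Proof of Theorem 4.* Suppose $\ell$ has a linear bound at cutoff $j$. Let $U=[K-1]$. Take $S=U$ if $j\le K-2$, and $S=\{K\}$ if $j=K-1$. In both cases Lemma 2 gives $\mathrm{dir}(Q_S)\supseteq Z_U$.

By symmetry, $P_S$ therefore contains a vector that is not constant on $U$, together with all its permutations within $U$. Their differences span $Z_U$. Hence, if $c$ is their average, $P_S$ contains a neighborhood of $c$ in $c+Z_U$.

Since $c$ minimizes $F$, there are subgradients $\zeta_y\in\partial\tilde\ell_y(c)$ with $\sum_y\zeta_y=0$. Put

$$D_y(v)=\tilde\ell_y(v)-\tilde\ell_y(c)-\zeta_y\cdot(v-c).$$

These functions are convex, non-negative and submodular in the negatives. They add up to $F-\min F$, so $P$ is their common zero set.

Fix $y$. Since $K\ge4$, there are distinct $i,i'\in U\setminus\{y\}$. For small $t>0$, submodularity gives

$$D_y(c+te_i)+D_y(c-te_{i'})\le D_y(c)+D_y\big(c+t(e_i-e_{i'})\big)=0 .$$

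The same holds with $i$ and $i'$ exchanged, so $D_y(c\pm te_i)=0$. The zero set of $D_y$ is convex, and therefore contains a neighborhood of $c$ in $c+\mathbb R^U$. As $y$ was arbitrary, so does $P$. By (7), $(Me_1)(S)\ne0$. Moving from $c$ along $e_1$ or $-e_1$ thus decreases $\sum_{y\in S}\tilde\ell_y$ within $P$, which contradicts $c\in P_S$.

It remains to check the two examples. With one negative, (1) shows that the submodular inequality holds with equality. For SNM, fix $v_y$ and the batch. Up to a constant, the loss is $\sum_r(\vartheta_r-\vartheta_{r+1})\sigma_r(x)$, where $\vartheta_{B+1}=0$ and $x_i$ is $\phi(v_y-v_i)$ or $\phi(-v_i)$. For $x\ge0$,

$$\sigma_r(x)=\int_0^\infty\min\big\{r,\#\{i:x_i>t\}\big\}\,dt .$$

This is submodular, because a concave function of the size of a set is submodular. Each $x_i$ is a non-decreasing function of $v_i$, so submodularity passes to $v$. It is preserved by averaging over batches. ∎

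### C.1 Lemmas for Theorems 3 and 4

*Proof of Lemma 2.* **Part 1.** Let $\mathcal R$ be the convex cone of directions along which every $\ell_y$ is everywhere non-increasing, and let $N=\mathcal R\cap-\mathcal R$. If there is a $z\in\mathcal R\setminus N$, replace each $\ell_y(v)$ by $\lim_{t\to\infty}\ell_y(v+tz)$. The new loss is finite, non-negative and convex. Its conditional risk is $\inf_t\Psi(\alpha,v+tz)$, so $\Psi^*$ is unchanged. The new $N$ contains both the old one and $z$. After at most $K$ steps we reach a loss $\tilde\ell$ with $\mathcal R=N$.

In the symmetric case, use the sum of all permutations of $z$ in place of $z$. This sum is not in $N$, since otherwise $-z$ would be a sum of elements of $\mathcal R$. It is a constant vector, so symmetry is preserved.

Suppose a sublevel set of $F$ in $N^\perp$ were unbounded. It would contain a ray, on which every $\tilde\ell_y$ is bounded. A finite convex function that is bounded above on a ray is everywhere non-increasing in the direction of that ray (Rockafellar, 1970, Theorem 8.6). This direction would lie in $\mathcal R=N$, which is impossible. So the sublevel sets of $F$ in $N^\perp$ are compact.

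All $\tilde\ell_y$ are constant along $N$. Hence $P$ is non-empty and $Q$ is compact. On $P$ the convex functions $\tilde\ell_y$ have a constant sum, so each is affine there, and $\mathrm{dir}(Q)\subseteq Z$.

**Part 2.** Let $\alpha^+$ and $\alpha^-$ be distributions with midpoint $\alpha$. Add the linear bounds for the original loss at $(\alpha^+,v)$ and $(\alpha^-,v)$, use $\alpha(\psi(v))\le\sigma_j(\alpha)$, and take the infimum over $v$. This gives

$$C\big[2\Psi^*(\alpha)-\Psi^*(\alpha^+)-\Psi^*(\alpha^-)\big]\ge\sigma_j(\alpha^+)+\sigma_j(\alpha^-)-2\sigma_j(\alpha).\tag{8}$$

Only $\Psi^*$ appears here, so from now on we work with $\tilde\ell$.

Let $\bar\alpha$ be the uniform distribution, and put $G(\delta)=\min_{\lambda\in Q}\delta\cdot\lambda$. For $\delta\in Z$ we claim that

$$\Psi^*(\bar\alpha+t\delta)=\Psi^*(\bar\alpha)+tG(\delta)+o(t)\qquad(t\downarrow0).\tag{9}$$

The upper bound follows by restricting $v$ to $P$. For small $t$, the conditional risk at $\bar\alpha+t\delta$ is at least $F/(2K)$. It therefore has minimizers $v_t$ in a fixed compact subset of $N^\perp$, and their limit points as $t\downarrow0$ lie in $P$. The lower bound in (9) now follows from

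$$\Psi^*(\bar\alpha+t\delta)\ge\Psi^*(\bar\alpha)+t\sum_y\delta_y\tilde\ell_y(v_t).$$

We also have $\sigma_j(\bar\alpha+t\delta)=j/K+t\sigma_j(\delta)$. Apply (8) with $\alpha^\pm=\bar\alpha+t(\delta\pm z)$, divide by $t$, and use (9). For all $\delta,z\in Z$ this yields

$$C\big[2G(\delta)-G(\delta+z)-G(\delta-z)\big]\ge\sigma_j(\delta+z)+\sigma_j(\delta-z)-2\sigma_j(\delta).$$

Take $\delta=\mathbf 1_S-(|S|/K)\mathbf 1_{[K]}$, so that $Q_S$ is the set of minimizers defining $G(\delta)$. Replace $z$ by $tz$, divide by $t$, and let $t\downarrow0$. Since $Q$ is compact, the directional derivative of $G$ at $\delta$ along $z$ is $\min_{\lambda\in Q_S}z\cdot\lambda$. We obtain

$$C\Big[\max_{\lambda\in Q_S}z\cdot\lambda-\min_{\lambda\in Q_S}z\cdot\lambda\Big]\ge\max_Tz(T)-\min_Tz(T),$$

where $T$ ranges over the sets of size $j$ that maximize $\delta(T)$.

If $z\in Z$ is orthogonal to $\mathrm{dir}(Q_S)$, the left side is zero. When $|S|>j$, the sets $T$ are all the $j$-subsets of $S$, so $z$ is constant on $S$. When $|S|<j$, they are the unions of $S$ with $j-|S|$ other labels. Since $j<K$, this forces $z$ to be constant on $S^c$. Taking orthogonal complements in $Z$ proves both inclusions. The case $S=[K]$ gives $\mathrm{dir}(Q)=Z$. ∎

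*Proof of Lemma 3.* Since $\beta(S^c)=-\beta(S)$, we may assume $|S|=m$. If $K-1$ coordinates of $\beta$ are equal, then $\beta$ is a non-zero multiple of $e_i-\mathbf 1_{[K]}/K$ for some $i$, and $\beta(S)$ is never zero.

Otherwise, sort the coordinates so that $\beta_1\le\dots\le\beta_K$. Then $\beta_1<\beta_{K-1}$ and $\beta_2<\beta_K$, and the pairs $\{1,K-1\}$ and $\{2,K\}$ are disjoint. Say that $S$ *splits* a pair if it contains exactly one of its elements. Each pair is split with probability

$$\rho=\frac{2m(K-m)}{K(K-1)} .$$

Both are split with probability

$$\rho\cdot\frac{2(m-1)(K-m-1)}{(K-2)(K-3)}\le\rho\cdot\frac{2(m-1)}{K-2}\le\rho\cdot\frac{2m}K ,$$

where we used $m\ge2$ and then $m\le K/2$. So at least one pair is split with probability at least $2\rho(1-m/K)$.

On this event, exchanging the two elements of the first split pair is an involution that changes $\beta(S)$. Hence $\beta(S)\ne0$ on at least half of the event. This gives probability at least $\rho(1-m/K)$, which is the stated bound. ∎
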